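# Model Selection and Error Estimation beyond the Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett, Boucheron, and Lugosi showed that error estimates of accuracy $1/\sqrt m$ yield a model selection rule that competes with the $k$th model class at an extra cost of $\sqrt{\log k/m}$. We show that, under the same assumption, the cost depends mainly on the number of mutually incomparable classes. For nested classes, $\log k$ may be replaced by $\log\log k$, and the cost is also at most of order $2^{\log^*k}\sqrt{\log m/m}$. At a fixed confidence level it is of order $2^{\log^*k}/\sqrt m$. In the bounds on the expected loss, a class is charged the largest expected penalty among its subclasses, with a factor arbitrarily close to one. The new rule uses only the training errors and the error estimates, and does not split the data. A matching lower bound shows that its dependence on the number of nested classes is optimal among all such rules.

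## 1 Introduction

Let $D_n=(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random pair $(X,Y)\in\mathcal X\times\mathcal Y$, and let $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ be a loss function. A prediction rule $f:\mathcal X\to\mathcal Y$ has loss and empirical loss

$$L(f)=\mathbb E\ell(f(X),Y),\qquad \widehat L_n(f)=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i).$$

We write $L^*$ for the infimum of $L$ over all rules. Model classes $\mathcal F_1,\mathcal F_2,\dots$ are given, $\widehat f_k$ minimizes $\widehat L_n$ over $\mathcal F_k$, and $L_k^*=\inf_{f\in\mathcal F_k}L(f)$. The task is to choose one of the $\widehat f_k$.

Suppose that each $L(\widehat f_k)$ has an estimate $R_{n,k}$ that falls short of it by more than $\epsilon$ with probability at most $ce^{-2m\epsilon^2}$. Put $B_k=R_{n,k}-\widehat L_n(\widehat f_k)$. The main theorem of Bartlett, Boucheron, and Lugosi [4] states that the minimizer $f_n$ of $R_{n,k}+\sqrt{\log k/m}$ satisfies

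$$\mathbb EL(f_n)-L^*\le\min_k\left[\mathbb EB_k+(L_k^*-L^*)+\sqrt{\frac{\log k}m}\right]+\sqrt{\frac{\log(ce)}{2m}}.\tag{1}$$

The term $\sqrt{\log k/m}$ comes from a union bound and ignores all relations among the classes. It grows if we merely refine a nested hierarchy, and it makes (1) vacuous when $k>e^m$.

It is tempting to thin out a nested hierarchy by keeping one class for each level of the training error. But the retained indices then depend on the data, and the assumption says nothing about $R_{n,k}$ at a random index. We show how to find indices that belong, with high probability, to a short *nonrandom* list. The list depends on the unknown distribution, and the rule never needs to know it.

Section 2 turns this into a penalty. For nested classes it gives, for every $\epsilon\in(0,1]$,

$$\mathbb EL(f_n)-L^*\le\inf_k\left[(1+\epsilon)\max_{j\le k}(\mathbb EB_j)^++(L_k^*-L^*)+A\pi_k\right]+A\frac{\log(2/\epsilon)+\sqrt{\log c}}{\sqrt m},\tag{2}$$

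where $A$ is a universal constant and

$$\pi_k=O\left(\min\left\{\sqrt{\frac{\log\log(k+2)}m},\ \ 2^{\log^*k}\sqrt{\frac{\log(2m)}m}\right\}\right).$$

For arbitrary classes the bound also involves the width of the family under inclusion. Section 2 gives, in addition, a variant that retains (1) up to the constant in its last term, and a tail bound. Section 3 applies the results to the estimates of [4], and Section 4 contains the concentration inequalities we use. Section 5 proves that, for $m=n$, both the $\log\log k$ regime and the $2^{\log^*k}$ regime are unavoidable for rules that see only training errors and error estimates.

The gain over (1) is largest when there are many classes per unit of complexity, as in a finely discretized hierarchy, or when the estimates come from a small test sample. If $\mathbb EB_k$ is already much larger than $\sqrt{\log k/m}$, there is little to gain. Table 1 collects the notation.

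| Symbol | Meaning |
|---|---|
| $\widehat a_k$, $a_k$ | training error $\widehat L_n(\widehat f_k)$ and its expectation |
| $B_k$ | estimated overfitting, $R_{n,k}-\widehat a_k$ |
| $j\preceq k$ | $j\le k$ and $\mathcal F_j\subseteq\mathcal F_k$ |
| $\overline B_k$ | $\max_{j\preceq k}(\mathbb EB_j)^+$ |
| $w_k$ | width: the size of the largest $\preceq$-antichain in $\{1,\dots,k\}$ |
| $\lambda(k)$, $\lambda_t(k)$ | $\lceil\log_2(k+1)\rceil$ and its $t$-fold iterate, with $\lambda_0(k)=k$ |
| $\log^*k$ | least $t\ge0$ with $\lambda_t(k)\le2$ |
| $\rho$, $\varphi(z)$ | $1/\sqrt m$ and $\log(1+z/\rho)$ |
| $A$ | a universal constant, which may change from line to line |

Table 1: Notation.

For refinements of (1) through localized penalties and margin conditions, see Arlot and Bartlett [2], Bartlett [3], Koltchinskii [15], Lugosi and Wegkamp [17], and Massart [18]. These works give faster rates in $n$, which we do not pursue. They still need the bounds for the individual classes to hold simultaneously, which is arranged by a union bound.

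For geometric grids over nested classes, see Agarwal, Bartlett, and Duchi [1], Foster, Rakhlin, and Sridharan [11], and Koltchinskii and Panchenko [16]. Such grids are built from a known, monotone measure of complexity, and none is available for general error estimates. The logarithm of $B_k$ in our penalty is borrowed from this line of work. We know of no earlier result that reduces the order of $\log k$ in (1) for general error estimates.

Recursion on dyadic scales was developed for differential privacy by Beimel, Nissim, and Stemmer [5], Bun, Nissim, Stemmer, and Vadhan [7], and Kaplan et al. [14]. Impagliazzo, Lei, Pitassi, and Sorrell [13] used it for reproducible medians. Our Lemmas 1 and 4 adapt this idea. Cohen et al. [8] found the order $2^{\log^*k}$, up to lower-order factors, for private quasi-concave optimization. For the principle that a choice with few possible values preserves statistical guarantees, see Dwork et al. [10].

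## 2 Penalization by ranks

As in [4], we assume that empirical minimizers exist and that the quantities involved are measurable. Our only other hypothesis is Assumption 1 of [4].

**Assumption 1** *There are numbers $c\ge1$ and $1\le m\le n$, and integrable estimates $R_{n,k}$, such that for all $k$ and all $\epsilon>0$,*

$$\mathbb P\left[L(\widehat f_k)>R_{n,k}+\epsilon\right]\le ce^{-2m\epsilon^2}.$$

A value of $m$ above $n$ may be replaced by $n$. The estimates may use additional data or randomization. Nothing is assumed about their joint distribution or their upper tails. Note that $a_k\le L_k^*$, and that changing one observation changes $\widehat a_k$ by at most $1/n$.

The penalty is defined in three steps.

**Chains.** By Dilworth's theorem [9], a finite or infinite partially ordered set with no antichain of size greater than $w$ can be partitioned into at most $w$ chains. Apply this to $\{k:w_k=w\}$ for $w=1,2,\dots$, and number the chains in that order. The chain containing $k$ has number $r\le w_k^2$. We call the members of a chain its positions $1,2,\dots$, in increasing order. The position of $k$ is at most $k$. Put

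$$\eta_r=\sqrt{\log(er)}.$$

For nested classes there is one chain, positions are indices, and $\eta_1=1$.

Within a given chain, write $\widehat a(p)$ and $a(p)$ for the training error at position $p$ and its expectation, with $\widehat a(0)=a(0)=\infty$. Both are nonincreasing in $p$. The *span* of an interval of positions $[p,q]$ is the real interval from $\widehat a(q)$ to $\widehat a(p-1)$.

**Locating an integer.** A dyadic block of height $h\ge0$ is a set $\{i2^h,\dots,(i+1)2^h-1\}$. Its *marks* are the endpoints of its two halves. If $h=0$, its only point is its mark.

For nonnegative integers $y,z$, let $d(y,z)$ be the least height of a block containing both. Then

$$d(y,y'')=\max\{d(y,y'),d(y',y'')\}\qquad\text{if }y\le y'\le y''.\tag{3}$$

For a finite set $G$, let $G'=\{d(y,z):y,z\in G\}$. By (3), every nonzero element of $G'$ is the distance between two consecutive elements of $G$. Hence $|G'|\le|G|$.

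For an integer $b\ge0$, define $\Lambda_{0,b}(G)=\{b\}$. For $t\ge1$, let $\Lambda_{t,b}(G)$ consist of the marks of all blocks that meet $G$ and whose height belongs to $\Lambda_{t-1,b}(G')$. By induction,

$$|\Lambda_{t,b}(G)|\le(4|G|)^t.\tag{4}$$

We say that integer intervals $I_1,\dots,I_{2t}$ *locate $j$ with seed $b$* if $j\in\Lambda_{t,b}(G)$ for every finite set $G$ that meets all of them. For $t=0$ this means $j=b$.

**Ranks.** Let class $k$ have position $p$ in chain $r$. Its *rank* $\operatorname{rk}(k)$ is the least integer $x\ge\eta_r$ for which there are integers $0\le t\le x$ and $0\le b\le e^{x^2}$, and intervals of positions $I_1,\dots,I_{2t}$, such that

- (a) the intervals locate $p$ with seed $b$;
- (b) for each $i$, the part of the span of $I_i$ within distance $e^x\rho$ of $\widehat a_k$ has length at least $2i\eta_r\rho$.

The ranks are computed from the training errors. The purpose of (b) is that an interval with a long span is likely to meet a small nonrandom grid. Condition (a) then puts $p$ on a short nonrandom list.

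Taking $t=0$ shows that a class at position $p\le k$ of a chain with number $r\le k^2$ always has rank at most

$$1+\sqrt{\log(ek^2)}\le3\sqrt{\lambda(k)}.\tag{5}$$

Now define the penalty and the penalized loss by

$$C_n(k)=B_k^++100\rho\left(\operatorname{rk}(k)+\varphi(B_k^+)\right),\qquad \tilde L_n(k)=\widehat a_k+C_n(k).$$

Let $f_n=\widehat f_{\hat k}$, where $\hat k$ minimizes $\tilde L_n$.

The minimum exists, because only finitely many classes have rank at most a given $x$. Indeed, only finitely many chains qualify. In each of them, let $G$ contain the first position at which $\lceil\widehat a(p)/\rho\rceil$ takes each of its finitely many values. This set meets every interval satisfying (b), so (a) and (4) leave finitely many positions.

To state the main result, put $\mu_k=\min\{m,\lambda(k)\}$ and

$$\pi_k=\min_{t\ge0}\left\{2^t\sqrt{\frac{\log(2w_k)}m+\frac{\log\mu_k}n}+\sqrt{\frac{\log\lambda_t(k)}m}\right\}.\tag{6}$$

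**Theorem 1** *Under Assumption 1, for arbitrary model classes,*

$$\mathbb EL(f_n)-L^*\le\inf_k\left[\overline B_k+(L_k^*-L^*)+A\pi_k+A\frac{\log(1+\sqrt m\,\overline B_k)}{\sqrt m}\right]+A\sqrt{\frac{\log c}m}.$$

The choices $t=1$ and $t=\log^*k$ in (6) give

$$\pi_k\le3\sqrt{\frac{\log(2w_k\lambda(k))}m},\qquad \pi_k\le2^{1+\log^*k}\sqrt{\frac{\log(2w_k)}m+\frac{\log m}n}.\tag{7}$$

Thus the index $k$ under the logarithm in (1) is replaced by a quantity of order $w_k\log k$. For nested classes $w_k=1$. Since $A\log(1+y)\le\epsilon y+A\log(A/\epsilon)$, inequality (2) follows, with the same rule for all $\epsilon$.

The proof uses three lemmas. The first says that every sufficiently long monotone sequence locates a point within its range. Let $T_0=0$ and $T_t=2(T_{t-1}+t)$, so that $T_t=2^{t+2}-2t-4$.

**Lemma 1** *Let $0\le y_0\le\dots\le y_{T_t}\le k$ be integers. There are $j\in[y_0,y_{T_t}]$, a seed $b\le\lambda_t(k)$, and intervals $I_1,\dots,I_{2t}$ that locate $j$ with seed $b$, where each $I_i$ has the form $[y_l,y_{l+\lceil i/2\rceil}]$.*

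**Proof.** For $t=0$, take $j=b=y_0$. For $t\ge1$, put $N=T_{t-1}+t$ and reindex the sequence as $y_{-N},\dots,y_N$. The heights

$$h_l=d(y_{-l},y_l),\qquad l=t,\dots,N,$$

are nondecreasing and at most $\lambda(k)$. The induction hypothesis gives $h\in[h_t,h_N]$, a seed $b\le\lambda_t(k)$, and $2t-2$ intervals $[h_l,h_{l'}]$ that locate $h$.

By (3), $h_l$ equals $d(y_0,y_l)$ or $d(y_{-l},y_0)$. Replace $[h_l,h_{l'}]$ by $[y_l,y_{l'}]$ in the first case, and by $[y_{-l'},y_{-l}]$ otherwise. Add the intervals $I_{2t-1}=[y_{-t},y_0]$ and $I_{2t}=[y_0,y_t]$.

Suppose that $G$ meets all these intervals, and choose $g_-\in G\cap I_{2t-1}$ and $g_+\in G\cap I_{2t}$. In the first case, any $g\in G\cap[y_l,y_{l'}]$ satisfies

$$[y_0,y_l]\subseteq[g_-,g]\subseteq[y_{-l'},y_{l'}],$$

so $d(g_-,g)\in[h_l,h_{l'}]$. The second case is symmetric, using $g_+$. Hence $G'$ meets all the intervals of heights, and $h\in\Lambda_{t-1,b}(G')$.

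Let $Q$ be the block of height $h$ containing $y_0$. It contains $g_-$, since $d(g_-,y_0)\le h_t\le h$. All marks of $Q$ therefore belong to $\Lambda_{t,b}(G)$.

If $h=0$, take $j=y_0$. If $h\ge1$, then $h_N\ge h$ shows that $[y_{-N},y_N]$ is not contained in the half of $Q$ that contains $y_0$. It therefore contains an endpoint of that half, which we take as $j$. In both cases $j$ does not depend on $G$. ∎

The second lemma finds a subclass of $\mathcal F_k$ that has small rank and nearly the same training error. The subclass must be nonrandom, because only the expectations of the $B_j$ are controlled.

**Lemma 2** *Let class $k$ belong to chain $r$, let $t\ge0$ be an integer, and let $s\ge\eta_r$. There is a nonrandom $j\preceq k$ in the same chain, with $a_k\le a_j\le a_k+2^{t+5}s\rho$, such that with probability at least $1-5e^{-2ns^2/m}$,*

$$|\widehat a_j-a_j|\le s\rho\qquad\text{and}\qquad\operatorname{rk}(j)\le t+s+6+\sqrt{\log\lambda_t(k)}.$$

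**Proof.** For $l=0,\dots,T_t$, define

$$u_l=a_k+8s\rho(T_t-l),\qquad y_l=\min\{p:a(p)\le u_l\}.$$

The $y_l$ are nondecreasing and do not exceed the position of $k$. Apply Lemma 1, and let $j$ be the class at the located position. Then $a_k\le a_j\le u_0\le a_k+2^{t+5}s\rho$.

Write $I_i=[y_l,y_{l'}]$. We have $a(y_l-1)>u_l$, $a(y_{l'})\le u_{l'}$, and $u_l-u_{l'}\ge4is\rho$. By McDiarmid's inequality (Theorem 4 below), except with probability $2e^{-2ni^2s^2/m}$, the span of $I_i$ contains

$$[u_{l'}+is\rho,\ u_l-is\rho].$$

This interval lies in $[a_k,u_0]$ and has length at least $2i\eta_r\rho$. Also, $|\widehat a_j-a_j|\le s\rho$ except with probability $2e^{-2ns^2/m}$. Since $ns^2/m\ge1$, the exceptional probabilities add up to at most $5e^{-2ns^2/m}$.

Outside these events, every point of $[a_k,u_0]$ is within $(2^{t+5}+1)s\rho\le e^{t+s+5}\rho$ of $\widehat a_j$. So $x=\lceil t+s+5+\sqrt{\log\lambda_t(k)}\rceil$ satisfies the conditions defining the rank. ∎

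The third lemma replaces the union bound over all classes.

**Lemma 3** *For each $v\in[0,1]$ there is a random variable $Z\ge0$, with $\mathbb EZ\le2$ and $\mathbb P[Z\ge y]\le4e^{-y}$ for all $y\ge0$, such that almost surely, for all $k$,*

$$L(\widehat f_k)\le\widehat a_k+B_k^++50\rho\left(\operatorname{rk}(k)+\varphi(|\widehat a_k-v|)+Z+1\right)+\rho\sqrt{\log c}.$$

**Proof.** For an integer $x\ge1$, call $k$ *eligible* if $\operatorname{rk}(k)\le x$ and $|\widehat a_k-v|\le e^x\rho$. Let $E_x$ be the event that all eligible $k$ satisfy

$$L(\widehat f_k)\le\widehat a_k+B_k^++\rho(50x+\sqrt{\log c}).$$

It suffices to prove that $\mathbb P[E_x^c]\le2e^{-x}$. We may then let $Z$ be the last $x$ for which $E_x$ fails, or zero if there is none, and use $E_x$ with

$$x=\operatorname{rk}(k)+\lceil\varphi(|\widehat a_k-v|)\rceil+Z.$$

If $49x>\sqrt m$, then $E_x$ is certain, since losses are at most one. Assume therefore that $49x\le\sqrt m$.

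*The grids.* Fix a chain $r$ with $\eta_r\le x$ and an integer $1\le i\le2x$. Put $H_i=(49x/i)^2$, so that $1\le H_i\le m$, and put $N=\lceil6e^{x+H_i}\rceil$. The points

$$v-3e^x\rho+l\rho e^{-H_i},\qquad l=0,\dots,N,$$

divide the real line into $N$ bounded half-open intervals and two half-lines. Their nonempty preimages under $p\mapsto a(p)$, $p\ge1$, are intervals of positions, which we call cells. Let $G_{r,i}$ consist of the first positions of the cells. This set is nonrandom, contains position 1, and has at most $9e^{x+H_i}$ elements.

Let $J$ be a cell that comes from a bounded interval, and put

$$W_J=\widehat a(\min J)-\inf_{p\in J}\widehat a(p).$$

This variable is nonnegative and changes by at most $2/n$ when one observation is changed. Its expectation is at most $\rho e^{-H_i}$, by monotone convergence if $J$ is infinite. Since $2i\eta_r-1\ge i\eta_r$, Theorem 5 below gives

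$$\mathbb P[W_J\ge2i\eta_r\rho]\le\exp(1-H_i-7x\eta_r).$$

There are at most $7e^{x+H_i}$ such cells, and $7x\eta_r\ge2\eta_r^2+5x$. So the probability that $W_J\ge2i\eta_r\rho$ for some $J$ is at most $2.6\,r^{-2}e^{-4x}$.

Let $V=[v-2e^x\rho,v+2e^x\rho]$. Apply Theorem 4 to the infimum of $\widehat a$ over the cell of the upper half-line, and to its maximum over the cell of the lower half-line, if these cells exist. The first lies above $V$ and the second below $V$, except with probability

$$2\exp(-2e^{2x})\le0.3\,r^{-2}e^{-4x}.$$

Here we used $e^{2x}\ge1+2x+2x^2$ and $r\le e^{x^2}$. Summed over $r$ and $i$, all the exceptional events have probability at most $10xe^{-4x}\le e^{-x}$.

Suppose that none of them occurs. If an interval $[p,q]$ misses $G_{r,i}$, then $p-1$ and $q$ lie in the same cell. Its span is therefore shorter than $2i\eta_r\rho$ or disjoint from $V$. By (b), the interval $I_i$ in the definition of the rank of an eligible class in chain $r$ must meet $G_{r,i}$.

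*The list.* Let $\mathcal S_x$ consist of all classes that lie in a chain $r$ with $\eta_r\le x$ and whose position belongs to $\Lambda_{t,b}(\{g_1,\dots,g_{2t}\})$ for some $t\le x$, $b\le e^{x^2}$, and $g_i\in G_{r,i}$. This set is nonrandom. By (a), with probability at least $1-e^{-x}$ it contains every eligible class. Counting the choices of $r,t,b,g_1,\dots,g_{2t}$ and using (4), we get

$$\log|\mathcal S_x|\le4x^2+\sum_{i=1}^{2x}(\log9+x+H_i)+x\log(8x)\le4000x^2.$$

Apply Assumption 1 to each member of $\mathcal S_x$ with $\epsilon=\rho(50x+\sqrt{\log c})$. The total probability of failure is at most $e^{4000x^2-5000x^2}\le e^{-x}$. Since $R_{n,k}\le\widehat a_k+B_k^+$, this proves $\mathbb P[E_x^c]\le2e^{-x}$. ∎

**Proof of Theorem 1.** The function $\varphi$ is increasing, concave, and subadditive, and $\rho\varphi(z)\le z$. Fix $k$, apply Lemma 3 with $v=a_k$, and put

$$U=\min\left\{1,\ (\tilde L_n(\hat k)-v)^+\right\}.$$

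We first show that

$$L(f_n)\le a_k+U+50\rho\varphi(U)+\rho\left(250+50Z+\sqrt{\log c}\right).\tag{8}$$

This is clear if $U=1$, so assume that $\tilde L_n(\hat k)\le v+U$. Drop the index $\hat k$ and write

$$Q=\widehat a+B^++50\rho\left(\operatorname{rk}+\varphi(|\widehat a-v|)\right).$$

There are three cases.

- If $v\le\widehat a$, then $\widehat a-v\le U$, so $Q\le\tilde L_n+50\rho\varphi(U)$.
- If $\widehat a<v\le\widehat a+B^+$, then $Q\le\tilde L_n$.
- If $z=v-\widehat a-B^+>0$, then $\varphi(v-\widehat a)\le\varphi(B^+)+\varphi(z)$. Since $50\log(1+y)-y/2\le200$ for all $y\ge0$,

$$Q\le\frac{\tilde L_n+v-z}2+50\rho\varphi(z)\le v+U+200\rho.$$

In each case Lemma 3 gives (8).

Next, since $\hat k$ minimizes $\tilde L_n$, every $j$ satisfies

$$U\le(\widehat a_j-a_k)^++B_j^++100\rho\varphi(B_j^+)+\min\{1,100\rho\operatorname{rk}(j)\}.\tag{9}$$

Let $t$ attain the minimum in (6), and take $j$ from Lemma 2 with $s^2=\eta_r^2+(m/n)\log\mu_k$. Since $\eta_r^2\le2\log(2w_k)$, we have $2^ts\rho\le A\pi_k$. By Theorem 4 and inequality (13) below,

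$$\mathbb E(\widehat a_j-a_k)^+\le a_j-a_k+\rho\le A\pi_k.\tag{10}$$

On the event of Lemma 2, $\rho\operatorname{rk}(j)\le A\pi_k$. Its complement has probability at most $5/\mu_k^2$. There, by (5), the last term of (9) is at most $300\rho\sqrt{\mu_k}$. Hence

$$\mathbb E\min\{1,100\rho\operatorname{rk}(j)\}\le A\pi_k.\tag{11}$$

Finally, $L(\widehat f_j)\ge L_j^*\ge a_j$, and so

$$-B_j\le\left(L(\widehat f_j)-R_{n,j}\right)+(\widehat a_j-a_j).$$

Applying (13) to both terms, and using $j\preceq k$, we obtain

$$\mathbb EB_j^+=\mathbb EB_j+\mathbb E(-B_j)^+\le\overline B_k+\rho(2+\sqrt{\log c}).\tag{12}$$

Combine (9)–(12) with Jensen's inequality and the bound $\rho\varphi(y+z)\le\rho\varphi(y)+z$. This gives

$$\mathbb EU\le\overline B_k+A\left(\pi_k+\rho\varphi(\overline B_k)+\rho\sqrt{\log c}\right).$$

Take expectations in (8) and use the same two inequalities once more. Since $a_k\le L_k^*$, the theorem follows. ∎

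Theorem 1 has larger constants than (1), and $\overline B_k$ may exceed $\mathbb EB_k$. The following variant attains the better of the two kinds of bound for each class. Let $f_n'$ be the rule $\widehat f_k$ that minimizes

$$\tilde L_n'(k)=\min\left\{R_{n,k}+\sqrt{\frac{\log k}m},\ \ \widehat a_k+B_k^++50\rho\left(\operatorname{rk}(k)+\varphi(1)+1\right)+\rho\sqrt{\log c}\right\}.$$

Both expressions tend to infinity almost surely, the first by Assumption 1 and the Borel–Cantelli lemma. Thus $f_n'$ is well defined.

**Theorem 2** *Under Assumption 1, for arbitrary model classes,*

$$\mathbb EL(f_n')-L^*\le\inf_k\left[(L_k^*-L^*)+\min\left\{\mathbb EB_k+\sqrt{\frac{\log k}m},\ \ \overline B_k+A\pi_k+\frac{A\log m}{\sqrt m}\right\}\right]+A\sqrt{\frac{\log(ce)}m}.$$

**Proof.** Let $V=\sup_k\big(L(\widehat f_k)-R_{n,k}-\sqrt{\log k/m}\big)^+$. As in [4], a union bound gives $\mathbb P[V>\epsilon]\le2ce^{-2m\epsilon^2}$. By Lemma 3 with $v=0$, all $k$ satisfy $L(\widehat f_k)\le\tilde L_n'(k)+V+50\rho Z$. Therefore, for every nonrandom $j$,

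$$\mathbb EL(f_n')\le\mathbb E\min\{1,\tilde L_n'(j)\}+A\sqrt{\frac{\log(ce)}m}.$$

For the first bound, take $j=k$ and use $\mathbb ER_{n,k}\le L_k^*+\mathbb EB_k$. For the second, take $j$ as in the preceding proof and use (10)–(12). ∎

The term $\log\mu_k$ in (6) pays for rare samples on which Lemma 2 fails. At a fixed confidence level it disappears.

**Theorem 3** *Under Assumption 1, for every $k$ and every $\delta\in(0,1/2]$ there is a nonrandom $j\preceq k$ such that, with probability at least $1-\delta$,*

$$L(f_n)\le L_k^*+B_j^++\frac A{\sqrt m}\left(2^{\log^*k}\sqrt{\log\frac{w_k}\delta}+\log\frac{1+\sqrt m\,B_j^+}\delta+\sqrt{\log c}\right).$$

**Proof.** Use Lemma 2 with $t=\log^*k$ and $s=\sqrt{\log(10r/\delta)}$. With probability at least $1-\delta/2$, inequality (9) gives

$$U\le B_j^++100\rho\varphi(B_j^+)+A2^ts\rho.$$

Also, $Z\le\log(8/\delta)$ with probability at least $1-\delta/2$. Substitute both bounds into (8). ∎

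## 3 Applications

### 3.1 Independent test sample

Let $R_{n,k}$ be the average loss of $\widehat f_k$ on $m\le n$ further independent observations. By Theorem 4, Assumption 1 holds with $c=1$. Here $\mathbb EB_k=\mathbb E[L(\widehat f_k)-\widehat L_n(\widehat f_k)]\ge0$, so (2) and (7) give the following counterpart of Corollary 1 of [4].

**Corollary 1** *For nested classes and every $\epsilon\in(0,1]$,*

$$\mathbb EL(f_n)-L^*\le\inf_k\left[(1+\epsilon)\max_{j\le k}\mathbb E\left[L(\widehat f_j)-\widehat L_n(\widehat f_j)\right]+(L_k^*-L^*)+A\sqrt{\frac{\log\log(k+2)}m}\right]+\frac{A\log(2/\epsilon)}{\sqrt m}.$$

*If $m\log m\le n$, the factor $\sqrt{\log\log(k+2)}$ may be replaced by $2^{\log^*k}$.*

A single test sample can thus serve far more than $e^m$ nested classes. The benchmark is the actual overfitting of the empirical minimizers, and no bound on the complexity of the classes is needed.

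### 3.2 Maximal discrepancy and randomized complexity

Sections 3.4 and 3.5 of [4] verify Assumption 1, with $m=n/9$ and $c\le2$, for $R_{n,k}=\widehat a_k+B_k$ and either of

$$B_k=\max_{f\in\mathcal F_k}\left(\widehat L_n^{(1)}(f)-\widehat L_n^{(2)}(f)\right),\qquad B_k=\mathbb E\left[\sup_{f\in\mathcal F_k}\frac2n\sum_{i=1}^n\varepsilon_i\ell(f(X_i),Y_i)\,\middle|\,D_n\right].$$

Here $\widehat L_n^{(1)}$ and $\widehat L_n^{(2)}$ are the empirical losses on the two halves of the data, and the $\varepsilon_i$ are independent random signs.

Both penalties have nonnegative means and increase with the class, so $\overline B_k=\mathbb EB_k$. For $n\ge9$, Theorem 2 therefore gives the bounds of Theorems 6 and 7 of [4], with a larger constant in the last term, and with $3\sqrt{\log k/n}$ replaced by

$$\min\left\{3\sqrt{\frac{\log k}n},\ \ A\,\frac{2^{\log^*k}\sqrt{\log(nw_k)}+\log n}{\sqrt n}\right\}.$$

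These two penalties control a supremum over the class, so grid arguments are also available for them. Theorems 1–3 do not use this property.

## 4 Concentration inequalities

A function of $n$ independent random variables has *differences bounded by $\beta$* if changing one of the variables changes it by at most $\beta$.

**Theorem 4** (McDiarmid [19]). *If $W$ has differences bounded by $\beta$, then for all $\epsilon>0$ each of the events $W\ge\mathbb EW+\epsilon$ and $W\le\mathbb EW-\epsilon$ has probability at most $e^{-2\epsilon^2/(n\beta^2)}$.*

If $c\ge1$ and $\mathbb P[W>\epsilon]\le ce^{-2m\epsilon^2}$ for all $\epsilon>0$, then

$$(\mathbb EW^+)^2\le\int_0^\infty\min\{1,ce^{-2mu}\}\,du=\frac{\log(ce)}{2m}.\tag{13}$$

In Lemma 3, refining the grid increases the number of cells and decreases the mean oscillation in each. We therefore need a tail bound that decreases faster than the mean, which Theorem 4 does not provide. We derive one from a logarithmic Sobolev inequality of the type studied by Götze, Sambale, and Sinulis [12].

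**Theorem 5** *Let $1\le H\le m\le n$ and $\rho=1/\sqrt m$. Suppose that $W\ge0$ has differences bounded by $2/n$ and that $\mathbb EW\le\rho e^{-H}$. Then for all $y\ge1$,*

$$\mathbb P[W\ge y\rho]\le\exp\left(1-H-\frac{(y-1)\sqrt H}7\right).$$

**Proof.** For a bounded $F\ge0$, let $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. We use two standard facts (see [6, Chapter 4]):

- For a function of independent variables, $\operatorname{Ent}F\le\sum_i\mathbb E\operatorname{Ent}_iF$, where $\operatorname{Ent}_i$ is taken over the $i$th variable with the others fixed.
- $\operatorname{Ent}F\le\mathbb E[F\log(F/u)-F+u]$ for every $u>0$.

We also have

$$z^2\log z^2-z^2+1\le2(1-z)^2\qquad(0\le z\le1).$$

Indeed, the right side minus the left side vanishes at $z=1$ and has derivative $-4(1-z+z\log z)\le0$.

Let $g\ge0$ be bounded, and let $g_i$ be its essential supremum over the $i$th variable. Taking $F=g^2$, with $u=g_i^2$ in the $i$th term, we obtain

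$$\operatorname{Ent}g^2\le2\sum_{i=1}^n\mathbb E(g_i-g)^2.\tag{14}$$

Write $p(z)=\mathbb P[W\ge z]$. Markov's inequality gives $p(\rho)\le e^{-H}$. Fix $z\ge\rho$, put $\theta=5\rho/\sqrt H$, and let

$$g=\min\left\{1,\ \frac{(W-z-2/n)^+}\theta\right\}.$$

Then $0\le g_i-g\le\frac2{n\theta}\mathbb 1\{W\ge z\}$ almost surely, so (14) yields

$$\operatorname{Ent}g^2\le\frac{8p(z)}{n\theta^2}\le\frac8{25}Hp(z).$$

On the other hand, Jensen's inequality on the event $\{g>0\}$ gives

$$\operatorname{Ent}g^2\ge\mathbb Eg^2\cdot\log\frac1{\mathbb P[g>0]}\ge H\,p(z+2/n+\theta).$$

(If $g=0$ almost surely, the outer inequality is trivial.) Since $8/25<1/e$ and $2/n+\theta\le7\rho/\sqrt H$, we conclude that $p(z+7\rho/\sqrt H)\le p(z)/e$. Iterate this $\lfloor(y-1)\sqrt H/7\rfloor$ times, starting from $z=\rho$. ∎

## 5 Optimality of the remainder

### 5.1 The selection problem

A *generic selector* for $K$ nested classes is a possibly randomized map from the numbers $(\widehat a_k,R_{n,k})_{k\le K}$ to an index $\hat k$. It may depend on $n$, $m$, $c$, and $K$. The rule of [4] and both rules of Section 2 are generic.

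Let $m=n$ and $\mu=\min\{n,\lambda(K)\}$, and let $\tau$ be the least $t\ge1$ with $\lambda_t(K)\le n$. Taking $t=\tau$ in (6) shows that, for $\mu\ge2$ and all $k\le K$,

$$\pi_k\le A\,2^\tau\sqrt{\frac{\log\mu}n}.\tag{15}$$

For $K<2^n$ the right side is of order $\sqrt{\log\log K/n}$. Beyond that point it doubles each time $K$ is exponentiated.

**Theorem 6** *Suppose that $\mu$ exceeds a sufficiently large universal constant and that $2^\tau\le n^{1/4}$. For every generic selector there are a loss function, nested classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_K$, empirical minimizers, and error estimates with the following properties. Assumption 1 holds with $c=3$ and $m=n$ under every distribution. Under some distribution, and for some $k\le K$,*

$$\mathbb EL(\widehat f_{\hat k})\ge L_k^*+\frac43\overline B_k+\frac{2^\tau}{1000}\sqrt{\frac{\log\mu}n}.$$

Together with (2), this determines the order of the best remainder available to generic selectors. For any fixed factor in $(1,4/3]$ in front of $\overline B_k$, it is the right side of (15). The condition on $\tau$ excludes only values of $K$ beyond a tower of height about $\frac14\log_2n$.

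We do not claim optimality for rules that inspect the classes themselves, or optimality of the dependence on $w_k$ and $\epsilon$.

### 5.2 The construction

We build two nearly equal staircases, each of which hides a label $u$. Write $[K]=\{1,\dots,K\}$, fix an integer $K_0\ge1$, and let $K_{t+1}=4^{K_t}$.

**Lemma 4** *For every $t\ge0$ there are a finite set $\Omega$, nondecreasing functions $\sigma_\omega:[K_t]\to\{0,\dots,2^t-1\}$, and labelings $\chi_\omega:[K_t]\to\{0,\dots,K_0\}$, $\omega\in\Omega$, with the following property. For each $u\in[K_0]$ there is a bijection $\omega\mapsto\omega'$ of $\Omega$, and for each $\omega$ there is an interval $[\alpha,\beta]\subseteq[K_t]$, such that*

1. *$|\sigma_\omega-\sigma_{\omega'}|\le1$ everywhere;*
2. *$\sigma_\omega$ and $\sigma_{\omega'}$ both equal $0$ at $\alpha$ and $2^t-1$ at $\beta$;*
3. *at every point of $[\alpha,\beta]$, at least one of $\chi_\omega$ and $\chi_{\omega'}$ equals $u$, and at $\alpha$ and $\beta$ both do.*

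**Proof.** For $t=0$, let $\Omega$ have one element, and take $\sigma=0$, $\chi(k)=k$, and $\alpha=\beta=u$.

To pass from $t$ to $t+1$, identify $[K_{t+1}]$ with the words of length $K_t$ over $\{0,1,2,3\}$, in lexicographic order. Number the places from $K_t$, the most significant, down to 1. Let $e(k,z)$ be the highest place at which the words $k$ and $z$ differ, or zero if they are equal. Set $\sigma_\omega(0)=\chi_\omega(0)=0$.

The new index set is $\Omega\times\{1,2\}^{K_t}$, and

$$\chi_{\omega,z}(k)=\chi_\omega(e(k,z)),\qquad\sigma_{\omega,z}(k)=\begin{cases}2^t-1-\sigma_\omega(e(k,z))&\text{if }k\le z,\\2^t+\sigma_\omega(e(k,z))&\text{if }k>z.\end{cases}$$

The function $\sigma_{\omega,z}$ is nondecreasing, because $e(k,z)$ is nonincreasing in $k$ up to $z$ and nondecreasing afterwards.

Given $u$ and $\omega$, let $\omega'$, $\alpha$, $\beta$ come from the induction hypothesis. Obtain $z'$ from $z$ by exchanging the digits 1 and 2 at place $\alpha$. The map $(\omega,z)\mapsto(\omega',z')$ is a bijection. The new interval is $\{k:e(k,z)\le\beta\}$.

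Its endpoints have digits 0 and 3 at place $\beta$. They therefore lie on opposite sides of both $z$ and $z'$, and satisfy $e(k,z)=e(k,z')=\beta$. This gives the assertions about the endpoints.

If $e(k,z)>\alpha$, then $e(k,z')=e(k,z)$, and $k$ lies on the same side of $z$ as of $z'$. Properties 1 and 3 at $k$ are then inherited. If $e(k,z)\le\alpha$, then $\max\{e(k,z),e(k,z')\}=\alpha$. In this case both staircases take values in $\{2^t-1,2^t\}$ at $k$, and one of the two labels is $u$. ∎

**Proof of Theorem 6.** Let $\mathcal X=\mathcal Y=[0,1]$ and $\ell(y',y)=y'$. Let $\zeta$ equal $1$ on $[0,1/2]$ and $-1$ elsewhere, and put

$$\xi=\frac1{4n}\sum_{i=1}^n\zeta(X_i).$$

*Parameters.* Define

$$t=\max\{0,\tau-3\},\qquad\gamma=\sqrt{\frac{\log\mu}8},\qquad\kappa=\frac\gamma{4\sqrt n},\qquad\Theta=2^t\kappa.$$

Let $p=\mathbb P[|\xi|\ge\kappa]$ for uniformly distributed $X$, and let $\Delta=2\Theta/p$. By the Berry–Esseen theorem, $p\ge2(1-\Phi(\gamma))-2/\sqrt n$, where $\Phi$ is the standard normal distribution function. Since $n\ge\mu$, for large $\mu$ we have

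$$\gamma\ge20,\qquad p\ge\mu^{-1/8},\qquad\Theta\le\Delta\le\frac{2^{t-1}\gamma\mu^{1/8}}{\sqrt n}\le\frac14.$$

We can choose $K_0$ so that

$$K_0\ge20e^{8n\Delta^2}\qquad\text{and}\qquad K_t\le K.\tag{16}$$

If $t=0$, take $K_0=K\ge2^{\mu-1}$ and use $8n\Delta^2\le2\gamma^2\mu^{1/4}$. If $t\ge1$, take $K_0=2^n$ and use $8n\Delta^2\le n/2$. In the latter case $\lambda_{\tau-1}(K)>n$, so $\lambda_t(K)\ge2^{2^n-1}\ge4K_0$. Since $\lambda(y)\ge4K_i$ implies $y\ge4K_{i+1}$, it follows that $K\ge4K_t$.

Apply Lemma 4, and extend all its functions to $[K]$ by their values at $K_t$.

*Classes and estimates.* Fix $u$ and $\omega$, with the corresponding $\omega'$, $\alpha$, $\beta$. The base rules for index $k$ are

$$\tfrac12-\kappa\sigma_\omega(k)-\tfrac14\zeta,\qquad\tfrac12-\kappa\sigma_{\omega'}(k)+\tfrac14\zeta,$$

together with the constant $\frac12-\Theta$ if $k\ge\beta$. Let $\mathcal F_k$ consist of all measurable $f:[0,1]\to[0,1]$ such that $f\ge g$ for some base rule $g$. These classes are nested, and a base rule always attains the minimal empirical loss. By properties 1 and 2,

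$$\widehat a_k=\begin{cases}\frac12-\kappa\sigma_\omega(k)-|\xi|&\text{if }\xi\ge\kappa,\\[2pt]\frac12-\kappa\sigma_{\omega'}(k)-|\xi|&\text{if }\xi\le-\kappa.\end{cases}\tag{17}$$

Put $\chi=\chi_\omega$ if $\xi\ge\kappa$, $\chi=\chi_{\omega'}$ if $\xi\le-\kappa$, and $\chi\equiv u$ otherwise. Let $g$ be a base rule of least empirical loss, and let $\bar g\le1/2$ be its integral over $[0,1]$. Define $\widehat f_k=g$ at $X_1,\dots,X_n$, and

$$\widehat f_k=g+\tfrac12-\bar g+\Delta\mathbb 1\{\chi(k)\ne u\}$$

elsewhere. This is an empirical minimizer in $\mathcal F_k$.

Let $S$ consist of $u$ and 19 other elements of $[K_0]$, drawn uniformly without replacement and independently of the data. Define

$$R_{n,k}=\tfrac12+|\xi|+\Delta\mathbb 1\{\chi(k)\notin S\}.$$

*Validity.* Under any distribution,

$$L(\widehat f_k)-R_{n,k}\le|\xi-\mathbb E\xi|+\Delta\mathbb 1\{\chi(k)\in S\setminus\{u\}\}.$$

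By Theorem 4, the first term exceeds $\epsilon/2$ with probability at most $2e^{-2n\epsilon^2}$. The second can exceed $\epsilon/2$ only if $\epsilon<2\Delta$. By (16), it then does so with probability at most $20/K_0\le e^{-2n\epsilon^2}$. So Assumption 1 holds with $c=3$ and $m=n$.

*The benchmark.* From now on let $X$ be uniform. Then $L_\beta^*=\frac12-\Theta$, and $2\mathbb E|\xi|\le1/(2\sqrt n)\le\Theta/10$.

For $j<\alpha$ we have $\widehat a_j\ge\frac12-|\xi|$, so

$$\mathbb EB_j\le2\mathbb E|\xi|+p\Delta\le2.1\,\Theta.$$

For $j\in[\alpha,\beta]$ we have $\widehat a_j\ge\frac12-\Theta-|\xi|$. Property 3 and the symmetry of $\xi$ give $\mathbb P[\chi(j)\notin S]\le p/2$, so

$$\mathbb EB_j\le2\mathbb E|\xi|+\Theta+p\Delta/2\le2.1\,\Theta.$$

Thus $\overline B_\beta\le2.1\,\Theta$ for all $u$ and $\omega$.

*The selector.* Draw $u$ and $\omega$ uniformly and independently. Given $S$, the label $u$ is uniform on $S$. Each of $\omega$ and $\omega'$ is independent of $(u,S)$, the latter because $\omega\mapsto\omega'$ is a bijection for every $u$.

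On the event $\xi\ge\kappa$, equation (17) shows that $\chi$ and the whole input of the selector are functions of $(\omega,\xi,S)$. The conditional probability that $\chi(\hat k)=u$ is therefore at most $1/20$. The same holds on the event $\xi\le-\kappa$, with $\omega'$ in place of $\omega$. Hence, for some fixed $u$ and $\omega$,

$$\mathbb EL(\widehat f_{\hat k})=\frac12+\Delta\,\mathbb P[\chi(\hat k)\ne u]\ge\frac12+\frac{19}{20}p\Delta=L_\beta^*+2.9\,\Theta\ge L_\beta^*+\frac43\overline B_\beta+\frac\Theta{10}.$$

Since $\Theta\ge2^{\tau-3}\sqrt{\log\mu/(128n)}$, the theorem follows with $k=\beta$. ∎
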